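# Multistep Optimal Subspace Expansions: Exact Eigenvectors of Almost Every Complex Normal Matrix from $O(n^{2/3})$ Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a subspace is expanded repeatedly by vectors $Aw$, with $w$ taken from the current subspace, until it contains a desired eigenvector $x$ of $A$. Ye and Jia found the $w$ that is best for one step. We find the best sequence of expansion vectors for a general $A$. For a normal $A$ of order $n$ with distinct eigenvalues, we then determine how much of its advantage is computable. We assume exact arithmetic and complex Gaussian starting vectors, use no products with $A^H$, and count starting vectors and products. Krylov and block Krylov subspaces need $n$ vectors, the stepwise optimal expansion needs at least $n/2$, and the best a priori sequence needs $\lceil2\sqrt n\,\rceil-1$. The best computable expansion needs $\max\{n^{2/3},\nu\}$ vectors up to absolute constants, where $\nu$ is the least degree at which polynomials in $s$ and $\bar s$ interpolate on the spectrum. One algorithm attains this order without knowing the spectrum, and for almost every spectrum the order is $n^{2/3}$. The same order is necessary and sufficient for arbitrary algorithms based on products with $A$, and for solving $Ay=b$ exactly.

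## 1. Introduction

Let $Ax=\lambda x$ with $A\in\mathbb C^{n\times n}$, $n\ge2$ and $\|x\|=1$, and suppose that $A$ is available only through products $w\mapsto Aw$. Projection methods start from a matrix $Z=(z_1,\dots,z_d)$ and build nested subspaces $\mathcal V_k={\rm span}\{V_k\}$ by

$$
V_0=Z,\qquad w_k=V_kc_k,\qquad V_{k+1}=(V_k,Aw_k),\qquad k=0,\dots,m-1. \tag{1.1}
$$

We call $N=d+m$ the *size* of the expansion and say that the expansion *terminates* if $x\in\mathcal V_m$. The Arnoldi and block Arnoldi processes are the standard examples. They generate sums of Krylov subspaces

$$
\mathcal K_{m_1}(A,z_1)+\dots+\mathcal K_{m_d}(A,z_d),\qquad N=m_1+\dots+m_d, \tag{1.2}
$$

where $\mathcal K_j(A,Z)={\rm span}\{Z,AZ,\dots,A^{j-1}Z\}$.

Ye [17] asked which $w\in\mathcal V$ brings $\mathcal V+{\rm span}\{Aw\}$ closest to $x$, and gave a formula for it. Jia [14, Theorem 2.2] identified the resulting subspace as

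$$
\mathcal V_{w_{opt}}=\mathcal V+{\rm span}\{P_{\mathcal V+A\mathcal V}\,x\}, \tag{1.3}
$$

where $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$. Since (1.3) involves $x$, he proposed computable replacements based on Ritz and refined Ritz vectors. Arrieta Zuccalli, Massey and Stojanoff [1] extended (1.3) to invariant subspaces and proved linear convergence of its iteration for exterior eigenvalues of Hermitian matrices. These works optimize one step at a time. They leave open how much the choice of $w$ can gain over a whole run.

**Definition 1.** The expansion (1.1) is *computable* if each $c_k$ is a Borel function of the Gram matrix $G_k=V_k^HV_k$ and of random numbers independent of $Z$.

When every product with $A$ is counted as a step, this definition covers the expansions in [14, 17] that use standard, harmonic or refined Ritz vectors. We study the following problem: *What is the least size at which (1.1) can terminate, and what is the least size at which a computable expansion can terminate?*

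The known evidence favors Krylov subspaces. They are optimal or nearly optimal in the worst case for symmetric problems [2, 5, 7, 16]. Dereziński, Epperly and Meyer [10] proved that, without the transpose, every algorithm needs at least $n/2$ products to solve a random orthogonal linear system to constant accuracy. Faster convergence of Arnoldi is known under geometric conditions on the spectrum, such as an angular gap [6]. We show that, for almost every normal matrix, Krylov subspaces are nevertheless suboptimal by a power of $n$.

Let $\mathcal P_l$ be the space of polynomials in $s$ and $\bar s$ of total degree at most $l$. Let $\nu$ be the least $l$ such that every function on the spectrum $\Lambda$ of $A$ is the restriction of an element of $\mathcal P_l$, and put

$$
\mu=\max\{n^{2/3},\nu\}.
$$

**Theorem 1.1.** *Let $A$ be normal with $n$ distinct eigenvalues, let $x$ be any of its eigenvectors, and let $Z$ have independent standard complex Gaussian entries. In exact arithmetic the following hold.*

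1. *Almost surely, no subspace (1.2) of size less than $n$ contains $x$.*
2. *Almost surely, the iteration of (1.3) does not terminate at a size less than $n/2$.*
3. *If $d$ is free and the $w_k$ may depend on $A$ and $x$, the least size for termination is almost surely $\lceil2\sqrt n\,\rceil-1$.*
4. *There is a computable expansion, using no prior information on $\Lambda$, that almost surely terminates at size at most $9\mu$ and returns $x$ up to scaling.*
5. *Every computable expansion that terminates with positive probability has size at least $\mu/4$, even if it is designed for the given $\Lambda$.*

For Hermitian $A$ we have $\nu=n-1$, and for unitary $A$ we have $\nu=\lfloor n/2\rfloor$. In these cases no computable expansion terminates more than a constant factor earlier than Arnoldi. For almost every $\Lambda\in\mathbb C^n$, however, $\mu=n^{2/3}$. A computable expansion then beats even the a priori expansion (1.3) by a factor of order $n^{1/3}$.

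The algorithm combines two facts. First, single-vector expansions reach any given vector of a block Krylov subspace by Horner's rule. This device is familiar from the last phase of block Wiedemann algorithms [8]. Second, normality makes the required coefficients computable from a much smaller block Krylov subspace. Polynomials in $A$ and $A^H$ were used for normal matrices by Elsner and Ikramov [11] and Huhtanen [13], and our reconstruction step is in the spirit of the flat moment matrices of Curto and Fialkow [9]. We use these polynomials only inside inner products, so that $A^H$ is never applied.

Our results count vectors and products. The algorithm also performs dense computations of order $n$, and we make no claim about its numerical stability. The lower bounds for computable expansions concern exact termination.

Section 2 solves the a priori problem and proves parts 1–3 of Theorem 1.1. Section 3 gives the algorithm and proves part 4. Section 4 proves part 5 and extends it to arbitrary algorithms and to linear systems. Section 5 lists open problems. We write $H$ for the conjugate transpose, a bar for entrywise conjugation, and $\dagger$ for the Moore–Penrose inverse. Except in Theorem 2.1, $Z$ is Gaussian as above.

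## 2. The optimal $w_0,\dots,w_{m-1}$ and $\mathcal V_m$

We begin with a general $A$. The case $m=1$ of the first result is contained in [14, Theorem 2.2].

**Theorem 2.1.** *For any $A$, $Z$, $x$ and $m$,*

$$
\max_{w_0,\dots,w_{m-1}}\cos\angle(\mathcal V_m,x)=\cos\angle(\mathcal K_{m+1}(A,Z),x).
$$

*If the orthogonal projection of $x$ onto $\mathcal K_{m+1}(A,Z)$ is $u=\sum_{j=0}^mA^jZ\gamma_j$, then the maximum is attained by*

$$
w_0=Z\gamma_m,\qquad w_k=Aw_{k-1}+Z\gamma_{m-k}. \tag{2.1}
$$

*Proof.* By induction, $\mathcal V_k\subseteq\mathcal K_{k+1}(A,Z)$ for every choice of expansion vectors. The vectors (2.1) satisfy $w_k\in\mathcal V_k$ for $0\le k\le m$, and $w_m=u$. ∎

Thus $d+m$ well chosen vectors do the work of $d(m+1)$ Krylov vectors.

**Theorem 2.2.** *Let $A$ have distinct eigenvalues.*

1. *Almost surely, a subspace (1.2) contains no eigenvector if $N<n$ and equals $\mathbb C^n$ if $N\ge n$.*
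2. *Almost surely, the least size at which (1.1) can terminate is $\lceil2\sqrt n\,\rceil-1$.*
3. *Let $A$ be normal with orthonormal eigenvectors $x_1,\dots,x_n$. Let $\kappa_i$ be the maximum of $\mathbb E\cos^2\angle(\mathcal V,x_i)$ over the subspaces $\mathcal V$ in (1.2) with nonrandom lengths and size at most $N$. Then $\sum_i\kappa_i\le N(1+\ln N)$.*

*Proof.* Work in a basis of eigenvectors, in which $Z$ still has a density. Let $N\le n$ and choose any $N$ rows of the matrix of Krylov vectors in (1.2). Split these rows into sets of sizes $m_1,\dots,m_d$, and let $z_j$ be the indicator vector of the $j$th set. The chosen submatrix is then block diagonal with nonsingular Vandermonde blocks. Its determinant is therefore a nonzero polynomial in $Z$, and almost surely every $N$ rows are independent. This proves the first assertion; for $N>n$ we simply discard columns.

By Theorem 2.1, termination is now possible exactly when $d(m+1)\ge n$. The least value of $d+(m+1)$ under this constraint is $\lceil2\sqrt n\,\rceil$.

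For the last assertion, we may assume $m_1\ge m_2\ge\cdots$, so that $m_j\le N/j$. Every subspace in question then lies in

$$
\mathcal S=\sum_{j=1}^N\mathcal K_{\lfloor N/j\rfloor}(A,z_j),
$$

and $\sum_i\|P_{\mathcal S}x_i\|^2=\dim\mathcal S\le N(1+\ln N)$. ∎

**Remark 1.** The weakness of Krylov subspaces is thus not confined to exact termination. At size $o(n/\ln n)$ they are nearly orthogonal to most eigenvectors of a normal matrix, even if the lengths are tuned to the desired eigenvector.

The next result shows that optimizing each step separately loses almost all of the gain in Theorem 2.1.

**Theorem 2.3.** *Let $A$ be normal with distinct eigenvalues, and let $2d<n$. The iteration of (1.3) almost surely has $x\notin\mathcal V_{n-2d}$. Hence, for every $d$, its size at termination is almost surely at least $n/2$.*

*Proof.* Assume that $A$ is diagonal and $x=e_1$. Let $u_{k+1}$ be the projection of $x$ onto $\mathcal S_k=\mathcal V_k+A\mathcal V_k$. By (1.3), $\mathcal S_k$ is spanned by

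$$
B_k=(Z,AZ,Au_1,\dots,Au_k).
$$

Since $\mathcal V_{k+1}\subseteq\mathcal S_k$, it suffices to show that $(B_k,x)$ almost surely has full column rank for $k\le n-2d-1$. As long as full rank holds, the next matrix is a rational function of the real and imaginary parts of $Z$. So it is enough to exhibit one suitable $Z$.

Let $z_2,\dots,z_d$ be the indicator vectors of disjoint pairs of coordinates, none of them the first, and let $\mathcal C$ be the span of these $2d-2$ coordinate vectors. Let $z_1$ have nonzero entries exactly in the other $n'=n-2d+2$ positions.

For $j<n'$, let $\pi_j$ be the monic polynomial of degree $j$ that minimizes $\|\pi_j(A)z_1\|$. The value $\pi_j(\lambda)$ is a rational function of the squared moduli of the entries of $z_1$. It is defined and nonzero when exactly $j$ entries are nonzero and the first is not among them. We can therefore choose $z_1$ with $\pi_j(\lambda)\ne0$ for all $j<n'$.

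For this $z_1$, the projection of $x$ onto $\mathcal K_{j+1}(A,z_1)$ does not lie in $\mathcal K_j(A,z_1)$. Induction gives $\mathcal S_k=\mathcal K_{k+2}(A,z_1)\oplus\mathcal C$. For $k\le n-2d-1$ we have $k+2<n'$, so this space has dimension $2d+k$ and does not contain $x$. ∎

## 3. Computable optimal expansions for normal matrices

The coefficients in (2.1) are unchanged when $(A,Z,x)$ is replaced by $(U^HAU,U^HZ,U^Hx)$ with $U$ unitary. To find them it is enough to know the pair $(A,Z)$ up to unitary equivalence.

Let $A$ be normal. Let $W_l$ be the matrix formed by the blocks $(A^H)^jA^kZ$ with $j+k\le l$, the first block being $Z$. We do not compute $W_l$, but we can compute its inner products.

**Lemma 3.1.** *The matrices $W_l^HW_l$ and $W_l^HAW_l$ can be read off from the Gram matrix of $(Z,AZ,\dots,A^{2l+1}Z)$. Suppose that $W_l^HW_l$ has rank $n$, and factor it as $\widehat W^H\widehat W$, where $\widehat W$ has $n$ rows. Let $\widehat Z$ consist of the first $d$ columns of $\widehat W$, and set*

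$$
\widehat A=(\widehat W^\dagger)^H(W_l^HAW_l)\widehat W^\dagger .
$$

*Then $\widehat A=U^HAU$ and $\widehat Z=U^HZ$ for some unitary $U$.*

*Proof.* Since $A$ and $A^H$ commute, for $e=0,1$ we have

$$
\big((A^H)^jA^kZ\big)^HA^e\big((A^H)^{j'}A^{k'}Z\big)=(A^{k+j'}Z)^H(A^{j+k'+e}Z).
$$

This proves the first statement. The matrices $W_l$ and $\widehat W$ have $n$ rows and the same Gram matrix, so $W_l=U\widehat W$ with $U$ unitary. Finally, $\widehat W\widehat W^\dagger=I$ gives $W_l\widehat W^\dagger=U$. ∎

The matrix $W_l$ has about $dl^2/2$ columns, while its Gram matrix costs about $2dl$ products. The next lemma shows when its rank reaches $n$.

**Lemma 3.2.** *Let $A$ be normal with distinct eigenvalues. If*

$$
l+1\ge\max\{\sqrt{2n/d},\ 2\nu/d\}, \tag{3.1}
$$

*then ${\rm rank}(W_l)=n$ almost surely.*

*Proof.* For a nonempty $X\subseteq\Lambda$, let $h_X(k)$ be the dimension of the restriction of $\mathcal P_k$ to $X$, with $h_X(-1)=0$. We first show that

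$$
|X|\le d\,h_X(l). \tag{3.2}
$$

Consider the polynomials $p(s,t)$ of degree at most $k$ with $p(\omega,\bar\omega)=0$ for all $\omega\in X$. Let $J_k$ be the space of their homogeneous parts of degree $k$. Then

$$
\delta_k:=h_X(k)-h_X(k-1)=k+1-\dim J_k .
$$

We have $J_{k+1}\supseteq sJ_k+tJ_k$. If $J_k\ne0$, take $p\in J_k$ of largest degree in $t$. Then $tp\notin sJ_k$, so $\dim J_{k+1}>\dim J_k$. Hence $\delta_k=k+1$ up to some index, and $\delta_k$ is nonincreasing from that index on.

If $J_l=0$, then $h_X(l)\ge(l+1)^2/2\ge n/d$, and (3.2) holds. If $\nu\le l$, then $h_X(l)=|X|$, and (3.2) holds again. In the remaining case, $\delta_k\le\delta_l$ for $k\ge l$, while for $k\le l$

$$
\delta_k\ge\min\{k+1,\delta_l\}\ge\frac{k+1}{l+1}\,\delta_l .
$$

Summation gives $h_X(l)\ge(l+2)\delta_l/2$. Since $\nu\ge1$, we obtain

$$
|X|=h_X(\nu)\le h_X(l)+(\nu-l)\delta_l\le\frac{2\nu+2-l}{l+2}\,h_X(l)\le\frac{2\nu}{l+1}\,h_X(l).
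$$

Together with (3.1), this proves (3.2).

Horn's theorem [12] states that a finite family of vectors can be split into $d$ linearly independent subfamilies if every subfamily has cardinality at most $d$ times its rank. Apply it to the functionals on $\mathcal P_l$ given by evaluation at the eigenvalues. By (3.2), there is a partition $\Lambda=X_1\cup\dots\cup X_d$ such that $\mathcal P_l$ interpolates on each $X_j$.

In an orthonormal eigenbasis, let $z_j$ be the indicator vector of $X_j$. For this $Z$ the columns of $W_l$ span $\mathbb C^n$. Some minor of $W_l$ of order $n$ is therefore a nonzero polynomial in $Z$, and the lemma follows. ∎

**Algorithm 1.**

1. Take $d=\lceil n^{1/3}\rceil$ Gaussian starting vectors.
2. For $l=0,1,\dots$, compute $Z,AZ,\dots,A^{2l+1}Z$ and form $W_l^HW_l$. Stop when its rank is $n$.
3. Form $\widehat A$ and $\widehat Z$ by Lemma 3.1. Select the desired eigenvalue of $\widehat A$ and a corresponding eigenvector $\widehat x$.
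4. With $m'=\lceil n/d\rceil-1$, solve $\sum_{j=0}^{m'}\widehat A^j\widehat Z\gamma_j=\widehat x$.
5. Perform the $m'$ expansions (2.1) with these coefficients, and return $w_{m'}$.

**Theorem 3.3.** *Let $A$ be normal with distinct eigenvalues. Algorithm 1 is a computable expansion. Almost surely it returns $x$ up to scaling and has size at most $9\mu$. For almost every spectrum, $\mu=n^{2/3}$.*

*Proof.* Steps 2–4 use only inner products of vectors that have already been generated. By Lemma 3.2, step 2 almost surely stops no later than the least $l$ satisfying (3.1). By Theorem 2.2 and Lemma 3.1, the system in step 4 is almost surely solvable. Step 5 then returns

$$
\sum_jA^jZ\gamma_j=U\sum_j\widehat A^j\widehat Z\gamma_j=U\widehat x,
$$

which is the desired eigenvector. Since $n^{1/3}\le d\le2n^{1/3}$, the size is

$$
2d(l+1)+m'\le2\max\{\sqrt{2nd},2\nu\}+2d+\frac nd\le4\mu+4n^{1/3}+n^{2/3}\le9\mu .
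$$

The space $\mathcal P_l$ has dimension $(l+1)(l+2)/2$. When this is at least $n$, the space interpolates on some set of $n$ points, and hence on almost every such set. For almost every spectrum we thus have $n>\nu(\nu+1)/2\ge\nu^{3/2}$. ∎

**Remark 2.** For $n=10^6$ and almost every spectrum, $d=100$ and $l+1\le142$. The size is at most $38\,399$, whereas Arnoldi needs $10^6$ vectors to terminate.

**Remark 3.** Given $b$, append it to $Z$ in step 2. Lemma 3.1 then also provides $\widehat b=U^Hb$. Replacing $\widehat x$ by $f(\widehat A)\widehat b$ yields $f(A)b$ for any function $f$ on $\Lambda$, with at most $18\mu$ products. This includes $A^Hb$ and, for nonsingular $A$, the vector $A^{-1}b$.

## 4. Lower bounds for computable expansions

For $Y\in\mathbb C^{n\times d}$ and a polynomial $\gamma(s)=\sum_j\gamma_js^j$ with coefficients in $\mathbb C^d$, write

$$
Y[\gamma]=\sum_jA^jY\gamma_j .
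$$

We apply this notation to polynomial matrices column by column. If $A={\rm diag}(\lambda_1,\dots,\lambda_n)$ and $Z$ has rows $\zeta_i$, the $i$th entry of $Z[\gamma]$ is $\zeta_i\gamma(\lambda_i)$. In (1.1) we have $V_k=Z[S_k]$, where

$$
S_0=I_d,\qquad S_{k+1}(s)=\big(S_k(s),\ sS_k(s)c_k\big). \tag{4.1}
$$

Let $\mathsf E$ be the event that $Z[\gamma]\in{\rm span}\{x\}$ for some nonzero polynomial $\gamma=S_mc$ with $c\in\mathbb C^N$. Termination implies $\mathsf E$. If $\mathsf E$ has positive probability, it has positive probability for some fixed value of the auxiliary random numbers. We may therefore assume that $c_k$ is a function of $G_k$ alone.

### 4.1. The bound $n^{2/3}$

The idea is to treat $\bar Z$ as known, so that each inner product becomes a linear equation for $Z$. Transcendence degrees make this precise.

For a finite collection $B$ of complex numbers and a field $F\subset\mathbb C$, let ${\rm td}(B/F)$ be the transcendence degree of $F(B)$ over $F$. A matrix or polynomial stands for the collection of its entries or coefficients. A point of an $e$-dimensional algebraic set defined over $F$ has transcendence degree at most $e$ over $F$.

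Let $\Bbbk_0$ be the field generated by $\sqrt{-1}$ and the real and imaginary parts of $A$ and $x$. Set $c_m=0$ and

$$
\Bbbk_{k+1}=\Bbbk_k(G_k,c_k,\bar c_k),\qquad F_k=\Bbbk_k(\bar Z).
$$

The first lemma says that the choice of $c_k$ carries no algebraic information beyond $G_k$.

**Lemma 4.1.** *For a computable expansion, almost surely ${\rm td}(Z/F_0)=nd$ and*

$$
{\rm td}(Z/F_{k+1})={\rm td}(Z/F_k(G_k)),\qquad 0\le k\le m .
$$

*Proof.* The $2nd$ real coordinates of $Z$ are almost surely algebraically independent over the countable field $\Bbbk_0$. This gives the first statement.

Call a law on $\mathbb R^{2nd}$ *regular over* a countable field $\Bbbk$ if it is a finite sum of measures, each absolutely continuous with respect to the volume on a smooth semialgebraic manifold defined over $\Bbbk\cap\mathbb R$. We need two properties of such laws; see [4] for the semialgebraic facts used.

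(a) *If the law of $Z$ is regular over $\Bbbk$ and $\Bbbk'\supseteq\Bbbk$ is a fixed countable field, then almost surely ${\rm td}(Z,\bar Z/\Bbbk')={\rm td}(Z,\bar Z/\Bbbk)$.* Indeed, let one of the manifolds have dimension $e$. Each of its points has degree at most $e$ over $\Bbbk$. Locally, $e$ of the coordinates form a chart, and they are almost everywhere algebraically independent over $\Bbbk'$.

(b) *If the law of $Z$ is regular over $\Bbbk$ and $f$ is a real polynomial map over $\Bbbk$, then for almost every value $g$ of $f(Z)$ the conditional law is regular over $\Bbbk(g)$.* Indeed, up to a null set each manifold splits into finitely many open semialgebraic pieces, defined over $\Bbbk$, on which $f$ has constant rank. The fibers in these pieces are manifolds defined over $\Bbbk(g)$. The rank theorem and Fubini's theorem give absolute continuity on them.

Given $G_{k-1}$, the matrix $G_k$ is a polynomial function over $\Bbbk_k$ of the real coordinates of $Z$. By (b) and induction, the conditional law of $Z$ given $G_k$ is regular over $F=\Bbbk_k(G_k)$. Under this law $C=(c_k,\bar c_k)$ is constant, so (a) gives ${\rm td}(Z,\bar Z/F(C))={\rm td}(Z,\bar Z/F)$.

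Additivity of transcendence degrees gives the exchange identity

$$
{\rm td}(B/F)-{\rm td}(B/F(C))={\rm td}(C/F)-{\rm td}(C/F(B)).
$$

With $B=(Z,\bar Z)$, it shows that $C$ has the same degree over $F$ and over $F(Z,\bar Z)$, and hence also over $F(\bar Z)$. A second application, with base field $F(\bar Z)$ and $B=Z$, proves the lemma. ∎

**Theorem 4.2.** *Let $A$ have distinct eigenvalues; it need not be normal. If $\mathsf E$ has positive probability for a computable expansion, then $N>n^{2/3}/3$.*

*Proof.* Suppose that $N\le n^{2/3}/3$. Then $n\ge6$ and $m<N\le n/4$. Fix an outcome for which Lemma 4.1 holds. We show that $\mathsf E$ fails.

Define $\mathcal L_{-1}=\mathbb C^{n\times d}$ and

$$
\mathcal L_k=\{Y\in\mathbb C^{n\times d}:V_k^H\,Y[S_k]=0\},\qquad0\le k\le m .
$$

These subspaces decrease with $k$ and have codimension at most $N^2$. The entries of $V_k^H$ and the coefficients of $S_k$ belong to $F_k$, so $\mathcal L_k$ is defined over $F_k$. The affine space $Z+\mathcal L_k$ has the equations $V_k^HY[S_k]=G_k$ and is defined over $F_{k+1}$.

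We first claim that

$$
{\rm td}(Z/F_k)\ge\dim\mathcal L_{k-1},\qquad0\le k\le m+1. \tag{4.2}
$$

For $k=0$ this is part of Lemma 4.1. Suppose that it holds for some $k\le m$. The map $Y\mapsto V_k^HY[S_k]$ sends $Z+\mathcal L_{k-1}$ onto an affine space of dimension $\dim\mathcal L_{k-1}-\dim\mathcal L_k$. This space is defined over $F_k$ and contains $G_k$. Hence ${\rm td}(Z/F_k(G_k))\ge\dim\mathcal L_k$, and Lemma 4.1 gives (4.2) for $k+1$.

Next, put $\mathcal L_k[\gamma]=\{Y[\gamma]:Y\in\mathcal L_k\}$ and

$$
D_k=\{\gamma:\ \deg\gamma\le m,\ \dim\mathcal L_k[\gamma]\le n/2\},\qquad-1\le k\le m .
$$

A nonzero $\gamma$ of degree at most $m$ vanishes at no more than $m$ eigenvalues, so $D_{-1}=\{0\}$. For $k\ge0$, the set $D_k$ is algebraic and defined over $F_k$. We now bound its dimension.

Let $\Gamma=(\gamma^{(1)},\dots,\gamma^{(r)})$ be a maximal family in $D_k$ that is linearly independent over the field $\mathbb C(s)$ of rational functions. Some minor of $\Gamma$ of order $r$ is a nonzero polynomial of degree at most $rm$. At $\lambda_i$ it vanishes to order at least $r-{\rm rank}\,\Gamma(\lambda_i)$. In a basis of eigenvectors we see that the map $Y\mapsto Y[\Gamma]$ has rank

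$$
\sum_{i=1}^n{\rm rank}\,\Gamma(\lambda_i)\ge r(n-m)\ge\frac{3rn}4 .
$$

Its restriction to $\mathcal L_k$ has rank at most $rn/2$. Therefore $rn/4\le N^2$.

The set $D_k$ lies in the $\mathbb C(s)$-span of $\Gamma$, and an element of this span is determined by $r$ suitably chosen components. Each component of an element of $D_k$ has $m+1$ coefficients. Consequently,

$$
\dim D_k\le r(m+1)\le\frac{4N^3}n\le\frac{4n}{27}\le\frac n2-1 .
$$

Finally, let $D_{m+1}=\{S_mc:c\in\mathbb C^N\}$. It is defined over $F_{m+1}$, and its dimension is also at most $n/2-1$.

Suppose that $0\ne\gamma\in D_{m+1}$ and $Z[\gamma]\in{\rm span}\{x\}$. Let $k\ge0$ be the least index with $\gamma\in D_k$. Then ${\rm td}(\gamma/F_k)\le n/2-1$. Since $\gamma\notin D_{k-1}$, the condition $Y[\gamma]\in{\rm span}\{x\}$ imposes more than $n/2-1$ independent linear equations on $Z+\mathcal L_{k-1}$. These equations are defined over $F_k(\gamma)$, and $Z$ satisfies them. Hence

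$$
{\rm td}(Z/F_k)\le{\rm td}(\gamma/F_k)+{\rm td}(Z/F_k(\gamma))<\dim\mathcal L_{k-1},
$$

which contradicts (4.2). ∎

### 4.2. The bound $\nu$

The second bound rests on exact linear relations between runs of the same expansion rule on different spectra. The next lemma was suggested by the knot insertion identity for simplex splines [15]. We use it in the manner of the polynomial method of query complexity [3].

**Lemma 4.3.** *Consider a computable expansion with $K$ steps. Let $\omega_0,\dots,\omega_p$ be complex numbers, not necessarily distinct, and let $\zeta_0,\dots,\zeta_p$ be independent standard complex Gaussian rows. For $1\le j\le p$, let $\mathbb P_j$ be the law of $(\zeta_0,G_K)$ when the expansion is run on ${\rm diag}(\omega_0,\dots,\omega_p)$ with $\omega_j$ and $\zeta_j$ deleted. If $\sum_{j=1}^pa_jq(\omega_j)=0$ for all $q\in\mathcal P_{2K}$, then $\sum_{j=1}^pa_j\mathbb P_j=0$.*

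*Proof.* Deleting a row has the same effect on the Gram matrices as setting it to zero. Let $\sigma$ be the combination, with coefficients $a_j$, of the laws of the starting matrix with row $j$ set to zero. We must show that the image of $\sigma$ under $(\zeta_0,G_K)$ vanishes.

First let $c_0,\dots,c_{K-1}$ be constants, and write $S=S_K$. Then

$$
G_K=\sum_jS(\omega_j)^H\zeta_j^H\zeta_jS(\omega_j).
$$

The characteristic function of the $j$th term at a Hermitian matrix $M$ is $1/q(\omega_j)$, where

$$
q(s)=\det\big(I_d-\sqrt{-1}\,S(s)MS(s)^H\big).
$$

By (4.1), a minor of $S_{k+1}$ that uses the last column is $s$ times a linear combination of minors of $S_k$. All minors of $S$ therefore have degree at most $K$. Expanding $q$ in principal minors and using the Cauchy–Binet formula, we get $q\in\mathcal P_{2K}$. By independence, the Fourier transform of the image of $\sigma$ is a factor coming from $\zeta_0$ times

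$$
\frac{\sum_{j=1}^pa_jq(\omega_j)}{\prod_{j=1}^pq(\omega_j)}=0 .
$$

To allow adaptive choices, we prove the following by downward induction on $k$. *Fix $c_0,\dots,c_{k-1}$. If a finite complex measure $\sigma$ has zero image under $(\zeta_0,G_K)$ for every constant choice of $c_k,\dots,c_{K-1}$, then it has zero image when these are chosen by the rule.* The case $k=K$ is trivial, and the case $k=0$ completes the proof.

Let $k<K$. Disintegrate $\sigma=\int\sigma_g\,d\rho(g)$ according to the value $g$ of $G_k$, where $\rho$ is the image of $|\sigma|$. The matrix $G_k$ is a submatrix of $G_K$. So, for each constant continuation and each frequency, the Fourier transform of the image of $\sigma_g$ vanishes for $\rho$-almost every $g$.

This transform is continuous in the continuation and the frequency. Taking a countable dense set of these, we conclude that almost every $\sigma_g$ has zero image for all constant continuations. On the set $G_k=g$ the rule chooses a constant $c_k$. The induction hypothesis therefore applies to $\sigma_g$, and we integrate over $g$. ∎

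**Theorem 4.4.** *Let $A$ be normal with distinct eigenvalues. If $\mathsf E$ has positive probability for a computable expansion, then $N\ge\nu/4$.*

*Proof.* By unitary invariance we may take $A={\rm diag}(\lambda_1,\dots,\lambda_n)$ and $x=e_1$. Append $N$ steps that multiply the columns of $V_m$ by $A$, and put $K=m+N$.

The null space of $(A-\lambda_1I)V_m$ is determined by $G_K$. Let $c$ be the first column of the orthogonal projector onto this null space for which $S_mc\neq0$, and set $\gamma=S_mc$. If there is no such column, set $\gamma=0$. Then $\gamma$ is a Borel function of $G_K$. On $\mathsf E$ it is nonzero and satisfies $\zeta_i\gamma(\lambda_i)=0$ for all $i\ge2$.

Let $\mathcal I$ be the set of indices $i$ for which the event

$$
\mathsf B_i=\{\gamma(\lambda_i)\ne0,\ \zeta_i\gamma(\lambda_i)=0\}
$$

has positive probability. A nonzero $\gamma$ has at most $m$ zeros, so $|\mathcal I|\ge n-1-m$.

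Fix $i\in\mathcal I$. For an index set $J$ not containing $i$, let $A_J$ arise from $A$ by replacing $\lambda_j$ with $\lambda_i$ for every $j\in J$. Let $\pi(J)$ be the probability of $\mathsf B_i$ when the same rule is run on $A_J$. Thus $\pi(\emptyset)>0$.

We claim that $\pi(J)=0$ if $|J|\ge d-1$. The matrix $Z'$ of the rows indexed by $J\cup\{i\}$ then has rank $d$ almost surely, so $\gamma(\lambda_i)\ne0$ implies $Z'\gamma(\lambda_i)\ne0$. Replace $Z'$ by $QZ'$, where $Q$ is an independent Haar unitary matrix. This changes neither the law of $Z$ nor any Gram matrix, and hence it does not change $\gamma$. But a nonzero vector multiplied by $Q$ almost surely has no zero entry. This proves the claim.

Choose $J$ maximal with $\pi(J)>0$, so that $|J|<d$. Apply Lemma 4.3 to the list consisting of $\omega_0=\lambda_i$, another $|J|+1$ copies of $\lambda_i$, and the $\lambda_j$ with $j\notin J\cup\{i\}$. Deleting one of the extra copies gives $A_J$, and deleting $\lambda_j$ gives $A_{J\cup\{j\}}$. A relation

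$$
q(\lambda_i)=\sum_{j\notin J\cup\{i\}}a_jq(\lambda_j)\qquad\text{for all }q\in\mathcal P_{2K}
$$

would thus imply $\pi(J)=\sum_ja_j\pi(J\cup\{j\})=0$. So no such relation exists, and some $q\in\mathcal P_{2K}$ equals one at $\lambda_i$ and vanishes at these $\lambda_j$.

Multiply $q$ by $\prod_{j\in J}(s-\lambda_j)/(\lambda_i-\lambda_j)$. The result lies in $\mathcal P_{2K+d}$, equals one at $\lambda_i$, and vanishes on the rest of $\Lambda$. Such a polynomial exists for every $i\in\mathcal I$.

At most $m+1$ indices lie outside $\mathcal I$. Any prescribed values at the corresponding eigenvalues are attained by a polynomial in $s$ of degree at most $m$. The polynomials just constructed then correct the remaining values. Hence $\nu\le2K+d\le4N$. ∎

Theorems 4.2 and 4.4 complete the proof of Theorem 1.1.

### 4.3. Arbitrary algorithms and linear systems

Definition 1 entails no essential loss of generality. The proof below adapts the simulation argument of Chewi et al. [7].

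**Corollary 4.5.** *Let $A$ be normal with distinct eigenvalues, and let $U$ be a Haar unitary matrix. Consider a measurable randomized algorithm that may know $A$ and makes $K$ adaptive products with $B=UAU^H$. Suppose that, with positive probability, it returns an exact eigenvector of $B$ for $\lambda$, or the exact solution of $By=b$, where $A$ is nonsingular and $b\ne0$ is fixed. Then*

$$
K\ge\frac\mu8-\frac32 .
$$

*Conversely, $18\mu$ products almost surely suffice for either task, for every $U$ and without knowledge of $A$.*

*Proof.* The converse follows from Theorem 3.3 and Remark 3.

For the lower bound we generate $U$ gradually. We maintain a subspace $\mathcal T$, initially zero, and the isometry $\Phi=U^H|_{\mathcal T}$. Given $\Phi$, the matrix $U^H$ is uniformly distributed over its unitary extensions. Take $d=K+2$ Gaussian starting vectors.

When the algorithm presents a vector $q\notin\mathcal T$, we extend $\Phi$ as follows. The normalized component of $q$ orthogonal to $\mathcal T$ is mapped to the normalized component of an unused column of $Z$ orthogonal to $\Phi\mathcal T$. This image has the required uniform distribution.

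To answer the query $q$, we expand with $w=\Phi q$. If $Aw\notin\Phi\mathcal T$, we extend $\Phi^{-1}$ by mapping the normalized orthogonal component of $Aw$ to an independent uniform unit vector in $\mathcal T^\perp$. We then return $\Phi^{-1}Aw$.

This reproduces the law of the run. It uses only inner products and independent random numbers, so it is a computable expansion. We treat the output as one more query, which brings the size to $N=2K+3$.

If the output is an eigenvector for $\lambda$, the expansion terminates. For the linear system, we place $b$ in $\mathcal T$ at the start, so that $\Phi b=\beta z_1$ with $\beta\neq0$. If $y$ is the solution and $\Phi y=Z[\gamma']$, then $\gamma=s\gamma'-\beta e_1$ is nonzero and $Z[\gamma]=0$. In both cases $\mathsf E$ has positive probability, and Theorems 4.2 and 4.4 give $2K+3\ge\mu/4$. ∎

## 5. Conclusions

For a general matrix, the best $m$ single-vector expansions are as accurate as $m$ block Krylov steps, and Horner's rule produces them. For a normal matrix with distinct eigenvalues, we have determined up to absolute constants the least size at which a computable expansion from a Gaussian start can terminate. For almost every spectrum three different orders occur. Krylov subspaces need $n$ vectors and the stepwise optimal expansion needs at least half as many. The best computable expansion needs order $n^{2/3}$, and the best a priori expansion needs order $n^{1/2}$.

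Several questions remain. We do not know whether the lower bound $n^{2/3}$ persists at a fixed accuracy. The matrix $W_l^HW_l$ can be very ill conditioned, and it is open how much of the gain survives in finite precision. A practical method would also have to stop step 2 of Algorithm 1 well before the rank reaches $n$ and work with approximate coefficients in (2.1). Finally, it would be of interest to identify classes of non-normal matrices for which these coefficients can be recovered from few products.

## References

[1] F. Arrieta Zuccalli, P. Massey, and D. Stojanoff, *Block subspace expansions for eigenvalues and eigenvectors approximation*, arXiv:2411.14578, 2024.

[2] A. Bakshi and S. Narayanan, *Krylov methods are (nearly) optimal for low-rank approximation*, arXiv:2304.03191, 2023.

[3] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM, 48 (2001).

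[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proc. COLT, 2020.

[6] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

[8] D. Coppersmith, *Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm*, Math. Comp., 62 (1994).

[9] R. E. Curto and L. A. Fialkow, *Solution of the truncated complex moment problem for flat data*, Mem. Amer. Math. Soc., 119 (1996).

[10] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[11] L. Elsner and Kh. D. Ikramov, *On a condensed form for normal matrices under finite sequences of elementary unitary similarities*, Linear Algebra Appl., 254 (1997).

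[12] A. Horn, *A characterization of unions of linearly independent sets*, J. London Math. Soc., 30 (1955).

[13] M. Huhtanen, *Orthogonal polyanalytic polynomials and normal matrices*, Math. Comp., 72 (2003).

[14] Z. Jia, *Theoretical and computable optimal subspace expansions for matrix eigenvalue problems*, arXiv:2004.04928, 2020.

[15] C. A. Micchelli, *A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation*, Rocky Mountain J. Math., 10 (1980).

[16] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proc. STOC, 2018.

[17] Q. Ye, *Optimal expansion of subspaces for eigenvector approximations*, Linear Algebra Appl., 428 (2008), pp. 911–918.
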